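\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{A sharp complexity threshold for the proximal operator of squared L1 over L2 on hyperrectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of the proximal operator of $\lambda\|\cdot\|_1^2/\|\cdot\|_2^2$ restricted to a hyperrectangle containing the origin. We first show that the operator can be evaluated exactly in linear time if all nonzero bounds of the hyperrectangle have magnitude at least $\sqrt{2\lambda}$, or if they all have the same magnitude. The evaluation involves at most one quintic equation, and in general the result cannot be written in radicals. Next, we prove that both conditions are sharp. The problem is NP-hard when a single coordinate has a bound slightly below $\sqrt{2\lambda}$, and also on arbitrarily small perturbations of a cube of half-width less than $\sqrt{2\lambda}$. Finally, for every hyperrectangle we give an approximation scheme whose cost is polynomial in the dimension and, up to logarithms, proportional to $\eps^{-1/2}$, where $\eps$ is the accuracy. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ is optimal.
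\end{abstract}

\section{Introduction}
In compressive sensing, a sparse vector $x\in\R^n$ is to be reconstructed from data $b\approx Ax$, where $A\in\R^{m\times n}$ has few rows. A scale invariant way to promote sparsity is to penalize the ratio $\|x\|_1/\|x\|_2$ \cite{RWDL,Tao} or its square \cite{Lopes,JPST}
\[
R(x):=\frac{\|x\|_1^2}{\|x\|_2^2}\quad(x\neq0),\qquad R(0):=0.
\]
These ratios can be made small by one erroneously large entry, and for this reason they are often combined with bounds on the entries \cite{RWDL}. Recently, Zhang, Chen, Li and Zhou \cite{ZCLZ} proposed the model
\begin{equation}\label{eq:model}
\min_{x\in\X}\ \left\{\lambda R(x)+q(Ax-b)\right\},
\end{equation}
where $\lambda>0$, $q$ is a loss function and $\X$ is a closed hyperrectangle containing the origin.

In this paper, we study the proximal operator of the regularizer and the constraint in \eqref{eq:model}. Its value at $y\in\R^n$ is the solution set of
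\begin{equation}\label{eq:prox}
\min_{x\in\X}\ \left\{G(x):=\lambda R(x)+\frac12\|x-y\|_2^2\right\}.
\end{equation}
Problem \eqref{eq:prox} is the denoising case of \eqref{eq:model}. It is also the subproblem of every proximal gradient step for \eqref{eq:model}. Jia, Prater-Bennette and Shen \cite{JPS} solved it for $\X=\R^n$. For the unsquared ratio, the operator is known on $\R^n$ \cite{Tao} and on the nonnegative orthant \cite{TZ}, and the related projection onto a level set of the ratio takes linear time \cite{TP}. These results rely on invariance under permutations, and \cite{JPS} also on invariance under scaling. A general hyperrectangle has neither property. The authors of \cite{ZCLZ} point out that no closed form is known for a general $\X$, and they design their algorithm so that it avoids \eqref{eq:prox}. On the negative side, Tao, Zhang and Zhao \cite{TZZ} proved that $\ell_1/\ell_2$ minimization is strongly NP-hard. Their reduction encodes the hard instance in the matrix $A$, so it does not apply to \eqref{eq:prox}.

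It is therefore natural to ask on which hyperrectangles \eqref{eq:prox} really has to be avoided. To our knowledge, this question has not been studied. Write $\X=\{x\in\R^n:\underline{x}\le x\le\overline{x}\}$, and call the nonzero numbers among $-\underline{x}_i$ and $\overline{x}_i$, $i=1,\dots,n$, the \emph{bounds} of $\X$. They may be infinite. Suppose that the bounds are allowed to range over an interval $[\rho_1,\rho_2]$. We prove that, unless $\mathrm{P}=\mathrm{NP}$, problem \eqref{eq:prox} is solvable in polynomial time if and only if
\begin{equation}\label{eq:threshold}
\rho_1\ \ge\ \min\left\{\rho_2,\sqrt{2\lambda}\right\}.
\end{equation}
This leads to three cases.
\begin{itemize}
\item Large bounds: If $\rho_1\ge\sqrt{2\lambda}$, a solution is found in $O(n)$ operations. Apart from a degenerate case, it is a rescaled and clipped soft thresholding of $y$, whose parameter solves one equation of degree at most five.
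\item Equal small bounds: If $\rho_1=\rho_2\le\sqrt{2\lambda}$, a solution is given by an explicit hard thresholding rule, the same as for the $\ell_0$ function.
\item All other ranges: The problem is NP-hard, however short the interval $[\rho_1,\rho_2]$ is. If $\rho_2>\sqrt{2\lambda}$, one coordinate with a bound below $\sqrt{2\lambda}$ is enough.
\end{itemize}

We also determine how hard the third case is. On any hyperrectangle, accuracy $\eps$ can be reached in $O(n^3\eps^{-1/2}\log^3(n/\eps))$ operations, and $n^3$ improves to $n^2$ when the finite bounds are within a polynomial factor of each other. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $1/\eps$ cannot be lowered. The difficulty in attaining this exponent is that $R$ depends on two sums, $\|x\|_1$ and $\|x\|_2^2$, so that a direct discretization is two-dimensional. We show that a one-dimensional grid is sufficient and that it causes only a second order error. We do not claim that the dependence on $n$ is optimal in this case.

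Several of our tools are known. We start from the quadratic transform of fractional programming \cite{SY}, in the form used in the proof of \cite[Theorem 4.1]{ZCLZ} to derive a necessary condition for local optimality. Here it serves both to certify global optimality and to build hard instances. The median search is that of Brucker \cite{Brucker}. Concave quadratic terms are a classical means of encoding \textsc{Subset Sum} \cite{Sahni}, and solutions with at most one coordinate away from the bounds are familiar from concave knapsack problems \cite{MV}. Our approximation scheme trims the states of a dynamic program, as in \cite{IK}. Pruning a list of quadratic functions is also a theme of max-plus methods \cite{GMQ}, and grids of mesh $\sqrt{\eps}$ appear in \cite{Vavasis}.

The rest of the paper is arranged as follows. Section \ref{sec2} fixes the notation and the model of computation. Section \ref{sec3} describes the optimal solutions of \eqref{eq:prox}. The linear time algorithm is given in section \ref{sec4}. Section \ref{sec5} contains the lower bounds and the approximation scheme. Section \ref{sec6} gives two examples that limit the possible formulas for the operator.

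\section{Notation and preliminaries}\label{sec2}
We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$, and we denote the $i$-th unit vector by $e_i$. For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Throughout, $n\ge2$, $-\infty\le\underline{x}_i\le0\le\overline{x}_i\le+\infty$, and
\[
\theta:=\sqrt{2\lambda},\qquad V_i:=\{\underline{x}_i,0,\overline{x}_i\}\cap\R .
\]
The $i$-th coordinate of $x\in\X$ is called \emph{free} if $x_i\notin V_i$. For $0<\rho_1\le\rho_2\le+\infty$, we let $\mathcal{H}(\rho_1,\rho_2)$ be the class of hyperrectangles, of any dimension, that contain the origin and have all their bounds in $[\rho_1,\rho_2]$. The sign of $y_i$ and the room available in that direction are denoted by
\[
(\sigma_i,u_i):=\begin{cases}(1,\overline{x}_i),&\text{if }y_i\ge0,\\(-1,-\underline{x}_i),&\text{if }y_i<0.\end{cases}
\]

The function $G$ is lower semicontinuous and coercive, so \eqref{eq:prox} has an optimal solution. We denote the optimal value by $\nu^\star$. The convention $R(0)=0$ is that of \cite{JPS}. A nonzero optimal solution stays optimal if $R(0)$ is raised or the origin is excluded.

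\begin{definition}
Let $0<\eps\le1$. A point $x\in\X$ is an $\eps$-solution of \eqref{eq:prox} if $G(x)\le\nu^\star+\eps\lambda$.
\end{definition}

We next specify how cost is measured. An \emph{operation} is an arithmetic operation, a comparison, reading the binary exponent of a number, or finding the real roots of a polynomial of degree at most five. For rational data, every number that occurs in our algorithms is algebraic, of bounded degree and of polynomial encoding length. Each operation, and the rounding of the output to a rational $\eps$-solution, then takes time polynomial in the input length and $\log(1/\eps)$. Lower bounds refer to rational data and the bit model.

We finally recall three known results. First, the median of $N$ numbers can be found in $O(N)$ operations \cite{BFPRT}. Second, the pointwise minimum of $N$ univariate quadratic polynomials has at most $2N-1$ pieces, which can be listed in order in $O(N\log N)$ operations \cite{SA}. The third concerns \textsc{Subset Sum}, which asks whether some subset of $N$ given positive integers has a given sum $T$.

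\begin{proposition}[\cite{Karp,ABHS}]\label{prop:ss}
\textsc{Subset Sum} is NP-complete. If SETH holds, then for every $\gamma>0$ there is $\gamma'>0$ such that \textsc{Subset Sum} cannot be solved in time $O(T^{1-\gamma}2^{\gamma' N})$.
\end{proposition}

\section{Optimal solutions of problem \eqref{eq:prox}}\label{sec3}
In this section, we derive a sufficient condition for global optimality, and we describe the solutions in the case that section \ref{sec4} leaves open. For $c\ge0$, define the separable functions
\begin{align}
L(x,c)&:=\lambda\left(2c\|x\|_1-c^2\|x\|_2^2\right)+\frac12\|x-y\|_2^2\notag\\
&\phantom{:}=\frac12\|y\|_2^2+\sum_{i=1}^n\left(\frac{1-\theta^2c^2}{2}x_i^2+\theta^2c|x_i|-y_ix_i\right),\label{eq:L}\\
W(x,c)&:=\|x\|_1-c\|x\|_2^2=\sum_{i=1}^n|x_i|(1-c|x_i|).\notag
\end{align}
Completing the square gives
\begin{equation}\label{eq:identity}
G(x)=L(x,c)+\lambda\frac{W(x,c)^2}{\|x\|_2^2},
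\end{equation}
where the last term is read as $0$ at $x=0$.

\begin{lemma}\label{lem:cert}
If $x^\star$ minimizes $L(\cdot,c)$ over $\X$ and $W(x^\star,c)=0$, then $x^\star$ solves \eqref{eq:prox}. If, in addition, $L(\cdot,c)$ has no other minimizer over $\X$, then \eqref{eq:prox} has no other solution.
\end{lemma}
\begin{proof}
By \eqref{eq:identity}, $G(x)\ge L(x,c)\ge L(x^\star,c)=G(x^\star)$ for all $x\in\X$. Under the additional assumption, the second inequality is strict for $x\ne x^\star$.
\end{proof}

The function $L(\cdot,c)$ is convex precisely when $c\le1/\theta$. The following quantity will decide whether Lemma \ref{lem:cert} can be used in this range:
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{i\in I}u_i(\theta-u_i),\qquad I:=\left\{i\in[n]:|y_i|>\theta\ \text{ or }\ |y_i|=\theta<u_i\right\}.
\end{equation}
Here and below, $t(\theta-t):=-\infty$ for $t=+\infty$. When $\Gamma$ is finite, we put $v:=\sum_{i\in I}\sigma_iu_ie_i$.

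\begin{lemma}\label{lem:M}
Suppose that $u_i<+\infty$ whenever $|y_i|>\theta$. Then the set $\mathcal{M}$ of minimizers of $L(\cdot,1/\theta)$ over $\X$ consists of the vectors $(\sigma_i\xi_i)_{i\in[n]}\in\R^n$ with
\[
\xi_i=0\ \text{ if }|y_i|<\theta,\qquad 0\le\xi_i\le u_i\ \text{ if }|y_i|=\theta,\qquad \xi_i=u_i\ \text{ if }|y_i|>\theta.
\]
If $\Gamma$ is finite, then $v$ minimizes $W(\cdot,1/\theta)$ over $\mathcal{M}$, and $W(v,1/\theta)=\Gamma/\theta$.
\end{lemma}
\begin{proof}
At $c=1/\theta$, the $i$-th summand in \eqref{eq:L} is $\theta|x_i|-y_ix_i$. This gives the description of $\mathcal{M}$. On $\mathcal{M}$ we have $\theta W(x,1/\theta)=\sum_i\xi_i(\theta-\xi_i)$. For finite $u_i$, the concave function $t(\theta-t)$ is minimized over $[0,u_i]$ at $u_i$ if $u_i>\theta$, and at $0$ otherwise.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:free}
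If $\Gamma>0$, then every optimal solution of \eqref{eq:prox} has at most one free coordinate.
\end{theorem}
\begin{proof}
The origin has no free coordinate. Let $x^\star\neq0$ be optimal and put $c_\star:=\|x^\star\|_1/\|x^\star\|_2^2$, so that $W(x^\star,c_\star)=0$ and $G(x^\star)=L(x^\star,c_\star)$.

We first show that $c_\star>1/\theta$. Suppose not, so that $L(\cdot,c_\star)$ is convex. Since $W(\cdot,c_\star)$ is locally Lipschitz, \eqref{eq:identity} gives, for any $x\in\X$ and $\tau\downarrow0$,
\[
0\le G(x^\star+\tau(x-x^\star))-G(x^\star)\le\tau\left(L(x,c_\star)-L(x^\star,c_\star)\right)+O(\tau^2).
\]
Hence $x^\star$ minimizes $L(\cdot,c_\star)$ over $\X$. Lemma \ref{lem:M} applies because $\Gamma$ is finite. If $c_\star=1/\theta$, it yields $W(x^\star,c_\star)\ge\Gamma/\theta>0$, a contradiction. Let $c_\star<1/\theta$. The function $L(v,\cdot)$ is concave, and its derivative at $1/\theta$ is $2\lambda W(v,1/\theta)>0$. Therefore
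\[
L(v,c_\star)<L(v,1/\theta)\le L(x^\star,1/\theta)\le G(x^\star)=L(x^\star,c_\star),
\]
which is again a contradiction.

Next, suppose that $x^\star$ has two free coordinates $i\neq j$. Near $x^\star$, both $W(\cdot,c_\star)$ and $L(\cdot,c_\star)$ are quadratic polynomials in $(x_i,x_j)$. Choose a unit vector $d\in\operatorname{span}\{e_i,e_j\}$ along which $W(\cdot,c_\star)$ has derivative zero at $x^\star$. For small $\tau>0$ we have $x^\star\pm\tau d\in\X$ and $W(x^\star\pm\tau d,c_\star)=-c_\star\tau^2$. By \eqref{eq:L} and \eqref{eq:identity},
\[
G(x^\star+\tau d)+G(x^\star-\tau d)-2G(x^\star)=(1-\theta^2c_\star^2)\tau^2+O(\tau^4)<0.
\]
This contradicts the optimality of $x^\star$.
\end{proof}

\section{A linear time algorithm for solving \eqref{eq:prox}}\label{sec4}
In this section, we solve \eqref{eq:prox} under condition \eqref{eq:threshold}. We first treat all instances with $\Gamma\le0$, which include those with large bounds.

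\subsection{A scalar equation and the proposed algorithm}
For $0\le c<1/\theta$, the function $L(\cdot,c)$ is strongly convex. By \eqref{eq:L}, its unique minimizer $x(c)$ over $\X$ is given by
\begin{equation}\label{eq:xc}
x_i(c)=\sigma_i\xi_i(c),\qquad \xi_i(c):=\min\left\{u_i,\frac{(|y_i|-\theta^2c)_+}{1-\theta^2c^2}\right\}.
\end{equation}
In view of Lemma \ref{lem:cert}, we look for a zero of the continuous function $\psi(c):=W(x(c),c)$. Clearly $\psi(0)\ge0$. As $c\uparrow1/\theta$, the number $\xi_i(c)$ tends to
\[
\widehat\xi_i:=\begin{cases}0,&\text{if }|y_i|<\theta,\\ \min\{u_i,\theta/2\},&\text{if }|y_i|=\theta,\\ u_i,&\text{if }|y_i|>\theta.\end{cases}
\]
Hence $\psi(c)$ tends to $\psi(1/\theta):=\theta^{-1}\sum_i\widehat\xi_i(\theta-\widehat\xi_i)\in[-\infty,+\infty)$.

The \emph{breakpoints} of an index $i$ are the solutions $c\in(0,1/\theta)$ of $|y_i|=\theta^2c$ and, if $u_i$ is finite, of $|y_i|-\theta^2c=u_i(1-\theta^2c^2)$. There are at most three. On an open interval that contains none of them, the index $i$ has one of three types:
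\[
\text{(0) }\ \xi_i(c)=0,\qquad\text{(1) }\ \xi_i(c)=\frac{|y_i|-\theta^2c}{1-\theta^2c^2},\qquad\text{(2) }\ \xi_i(c)=u_i>0.
\]
If $J_1$ and $J_2$ are sets of indices of types (1) and (2), their joint contribution to $\psi(c)$ is
\begin{equation}\label{eq:agg}
\sum_{i\in J_1}\frac{(|y_i|-\theta^2c)(1-c|y_i|)}{(1-\theta^2c^2)^2}+\sum_{i\in J_2}u_i(1-cu_i)
=\frac{(1+\theta^2c^2)Y_1-c(Y_2+\theta^2Y_0)}{(1-\theta^2c^2)^2}+U_1-cU_2,
\end{equation}
where $Y_k:=\sum_{i\in J_1}|y_i|^k$ and $U_k:=\sum_{i\in J_2}u_i^k$. Thus, on an interval free of all breakpoints, the equation $\psi(c)=0$ reads
\begin{equation}\label{eq:quintic}
(U_1-cU_2)(1-\theta^2c^2)^2+(1+\theta^2c^2)Y_1-c(Y_2+\theta^2Y_0)=0.
\end{equation}
These observations lead to Algorithm \ref{al:1}.

\begin{algorithm}[H]
\caption{An exact method for problem \eqref{eq:prox} with $\Gamma\le0$}\label{al:1}
\begin{algorithmic}
\State \textbf{Step 0.} Input: $\lambda$, $y$, $\X$. If $\psi(1/\theta)<0$, go to \textbf{Step 2}.
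\State \textbf{Step 1.} Set $\widehat x:=(\sigma_i\widehat\xi_i)_{i\in[n]}$. If $\Gamma$ is finite, set $d:=v-\widehat x$.
\State \hspace{3.7em} Else, set $d:=\sigma_je_j$ for some $j$ with $|y_j|=\theta$ and $u_j=+\infty$.
\State \hspace{3.7em} Return $\widehat x+\tau d$ for the least $\tau\ge0$ with $W(\widehat x+\tau d,1/\theta)=0$.
\State \textbf{Step 2.} Set $c_l:=0$ and $c_r:=1/\theta$, and list all breakpoints with multiplicity.
\State \textbf{Step 3.} While $(c_l,c_r)$ contains breakpoints, let $c$ be a median element of them;
\State \hspace{3.7em} set $c_l:=c$ if $\psi(c)\ge0$, and $c_r:=c$ otherwise.
\State \textbf{Step 4.} Find a root $c\in[c_l,c_r)$ of \eqref{eq:quintic} and return $x(c)$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and cost of Algorithm \ref{al:1}}
\begin{theorem}\label{thm:linear}
If $\Gamma\le0$, then Algorithm \ref{al:1} is well defined and returns an optimal solution of \eqref{eq:prox} in $O(n)$ operations. It solves at most one equation of degree greater than two. If $\psi(1/\theta)<0$, the optimal solution is unique.
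\end{theorem}
\begin{proof}
Suppose first that $\psi(1/\theta)\ge0$. Then all $\widehat\xi_i$ are finite, so Lemma \ref{lem:M} applies. We have $\widehat x\in\mathcal{M}$ and $W(\widehat x,1/\theta)\ge0$. If $\Gamma$ is finite, the segment from $\widehat x$ to $v$ lies in $\mathcal{M}$, and $W(v,1/\theta)=\Gamma/\theta\le0$. If $\Gamma=-\infty$, some $j\in I$ has $u_j=+\infty$, and $|y_j|=\theta$ because $\widehat\xi_j$ is finite. The ray from $\widehat x$ in the direction $\sigma_je_j$ then lies in $\mathcal{M}$, and $W(\cdot,1/\theta)$ tends to $-\infty$ along it. On the segment or the ray, $W(\widehat x+\tau d,1/\theta)$ is a polynomial in $\tau$ of degree at most two. Hence Step 1 finds a zero of $W(\cdot,1/\theta)$ in $\mathcal{M}$ in $O(n)$ operations. This point is optimal by Lemma \ref{lem:cert}.

Suppose next that $\psi(1/\theta)<0$. Step 3 preserves the inequalities $\psi(c_l)\ge0>\psi(c_r)$, so $\psi$ has a zero in $[c_l,c_r)$. When Step 3 ends, the left side of \eqref{eq:quintic} equals $(1-\theta^2c^2)^2\psi(c)$ on $[c_l,c_r)$. It is a nonzero polynomial, since $\psi<0$ near $c_r$. Thus Step 4 finds a zero of $\psi$, and $x(c)$ is the unique optimal solution by Lemma \ref{lem:cert}.

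It remains to bound the cost of Step 3. As soon as an index has no breakpoint in $(c_l,c_r)$, we read off its type at the midpoint, add it to the sums $Y_0,Y_1,Y_2,U_1,U_2$, and discard it. This happens once for each index. If $N$ breakpoints remain, then at most $N$ indices remain. By \eqref{eq:agg}, the median and the value of $\psi$ there cost $O(N)$ operations. Each round at least halves $N$, and initially $N\le3n$. The total is therefore $O(n)$.
\end{proof}

\begin{corollary}\label{cor:wide}
If every bound of $\X$ is at least $\sqrt{2\lambda}$, then Algorithm \ref{al:1} solves \eqref{eq:prox} in $O(n)$ operations for every $y\in\R^n$.
\end{corollary}
\begin{proof}
Each $u_i$ is $0$ or at least $\theta$, so no term of \eqref{eq:Gamma} is positive.
\end{proof}

For $\X=\R^n$ we have $U_1=U_2=0$, and \eqref{eq:quintic} is at most quadratic. This evaluates the operator of \cite{JPS} without sorting $y$. For a general $\X$ with smallest bound $\rho$, a proximal gradient step for \eqref{eq:model} with stepsize $\alpha$ requires solving \eqref{eq:prox} with $\alpha\lambda$ in place of $\lambda$. By Corollary \ref{cor:wide}, this takes $O(n)$ operations whenever $\alpha\le\rho^2/(2\lambda)$. In particular, the proximal step of \cite[Algorithm 3]{ZCLZ}, which is stated there only for $\R^n$, becomes available on every hyperrectangle once the stepsize is capped.

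\subsection{Hyperrectangles with equal bounds}
When all bounds are equal, no cap is needed. The reason is that Lemma \ref{lem:cert} then applies even though $L(\cdot,c)$ need not be convex.

\begin{theorem}\label{thm:cube}
Suppose that every bound of $\X$ equals $\rho$, where $0<\rho\le\sqrt{2\lambda}$. Then an optimal solution of \eqref{eq:prox} is given by
\[
x_i^\star=\begin{cases}\sigma_iu_i,&\text{if }|y_i|>\rho/2+\lambda/\rho,\\0,&\text{else}.\end{cases}
\]
\end{theorem}
\begin{proof}
Take $c=1/\rho\ge1/\theta$. The $i$-th summand in \eqref{eq:L} is concave on $[\underline{x}_i,0]$ and on $[0,\overline{x}_i]$, so it attains its minimum on $V_i\subseteq\{0,\pm\rho\}$. Its value is $0$ at $0$ and $\lambda+\rho^2/2\mp\rho y_i$ at $\pm\rho$. Hence $x^\star$ minimizes $L(\cdot,c)$ over $\X$. Since $|x_i^\star|\in\{0,\rho\}$ for all $i$, we also have $W(x^\star,c)=0$. The claim follows from Lemma \ref{lem:cert}.
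\end{proof}

\section{Complexity of problem \eqref{eq:prox} below the threshold}\label{sec5}
We now turn to the case where \eqref{eq:threshold} fails. We prove the lower bounds in section \ref{sec5.1}. In section \ref{sec5.2}, we give an algorithm with the matching exponent.

\subsection{Lower bounds}\label{sec5.1}
We choose $y$ so that $L(\cdot,1)$ has exponentially many minimizers, indexed by subsets. By \eqref{eq:identity}, the best of them is then selected by $W(\cdot,1)$, which encodes a subset sum.

Consider an instance of \textsc{Subset Sum} with target $T$ and positive integers $w_1,\dots,w_{n-1}\le T$, and put $w_n:=-T$. Let
\[
0<\eta\le\frac14,\qquad\delta:=\frac{\eta}{T},\qquad\mu\ge\frac{\delta}{4},\qquad\lambda':=\frac12+\mu .
\]
Note that $\lambda'n\ge1$. On $[1-2\eta,1+2\eta]\subseteq[\frac12,\frac32]$, the function $t(t-1)$ is increasing and $2$-Lipschitz, and its range contains $[-\eta,\eta]$. Bisection therefore produces rational numbers $u_i\in[1-2\eta,1+2\eta]$ with
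\begin{equation}\label{eq:u}
|u_i(u_i-1)-\delta w_i|\le\frac{\delta}{40\lambda'n^2},\qquad i\in[n].
\end{equation}
Set $\beta_i:=2\lambda'-\mu u_i>0$ and
\[
y:=\beta+\mu e_n,\qquad\nu_0:=\frac12\|y\|_2^2-\mu u_n,\qquad g:=\frac{\delta^2}{128n}.
\]

\begin{lemma}\label{lem:gap}
Consider \eqref{eq:prox} with parameter $\lambda'$, the above $y$, and either $\X=\prod_i[-u_i,u_i]$ or $\X=\prod_i[0,u_i]$. Then the following statements hold:
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the \textsc{Subset Sum} instance has a solution, then $\nu^\star\le\nu_0+g/3$;
\item If $x\in\X$ and $G(x)<\nu_0+g$, then $\{i<n:|x_i|>u_i/2\}$ is a solution of the instance.
\end{enumerate}
\end{lemma}
\begin{proof}
Using \eqref{eq:L} and \eqref{eq:identity} with $c=1$, together with $2\lambda'=\beta_i+\mu u_i$, we obtain
\begin{equation}\label{eq:gadget}
G(x)-\nu_0=\lambda'\frac{W(x,1)^2}{\|x\|_2^2}+\mu\sum_{i=1}^n|x_i|(u_i-|x_i|)+\mu(u_n-x_n)+\sum_{i=1}^n\beta_i(|x_i|-x_i).
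\end{equation}
All terms on the right are nonnegative on $\X$. Moreover, \eqref{eq:u} shows that for all $S\subseteq[n]$,
\begin{equation}\label{eq:WS}
\Big|W(u_S,1)+\delta\sum_{i\in S}w_i\Big|\le\frac{\delta}{40\lambda'n}\le\frac\delta4.
\end{equation}

We first prove Item (i). Adding $n$ to a solution gives a set $S\ni n$ with $\sum_{i\in S}w_i=0$. At $x=u_S$, only the first term on the right of \eqref{eq:gadget} can be nonzero, and $\|u_S\|_2^2\ge1/4$. Hence
\[
G(u_S)-\nu_0\le4\lambda'\left(\frac{\delta}{40\lambda'n}\right)^2\le\frac{\delta^2}{400n}\le\frac g3.
\]

We next prove Item (ii). Put $S:=\{i<n:|x_i|>u_i/2\}\cup\{n\}$, $D_i:=\big||x_i|-(u_S)_i\big|$ and $D:=\sum_iD_i$. For $i<n$ we have $|x_i|(u_i-|x_i|)\ge u_iD_i/2\ge D_i/4$. We also have $u_n-x_n\ge D_n$. Thus \eqref{eq:gadget} gives $\delta D/16\le\mu D/4<g$, so $D<\delta/8$. In particular $x_n\ne0$. Since $\|x\|_2^2\le9n/4$ and $\lambda'\ge1/2$, \eqref{eq:gadget} also gives $W(x,1)^2<9ng/2<\delta^2/4$. The function $t(1-t)$ is $2$-Lipschitz on $[0,\frac32]$, so
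\[
|W(u_S,1)|\le|W(x,1)|+2D<\frac{3\delta}{4}.
\]
By \eqref{eq:WS}, the integer $\sum_{i\in S}w_i$ has absolute value less than $1$. It is therefore zero.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix a rational $\lambda>0$ and numbers $\rho_1,\rho_2$ with $0<\rho_1<\min\{\rho_2,\sqrt{2\lambda}\}$. Then the following statements hold for \eqref{eq:prox} with $\X\in\mathcal{H}(\rho_1,\rho_2)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item It is NP-hard to decide whether $\nu^\star$ is at most a given rational number, and it is NP-hard to find an optimal solution;
\item If SETH holds, then for no $\gamma\in(0,1/2)$ can an $\eps$-solution be computed in time $\eps^{-1/2+\gamma}$ times a polynomial in the input length.
\end{enumerate}
Both statements hold already for bounded $\X$ that are symmetric about the origin, and for bounded $\X$ in the nonnegative orthant. If $\rho_2>\sqrt{2\lambda}$, they hold even when only one coordinate has a bound below $\sqrt{2\lambda}$.
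\end{theorem}
\begin{proof}
We use the above construction with $\lambda'=\lambda/\rho^2$, that is, $\mu=\lambda/\rho^2-1/2$, for a rational $\rho$ chosen below. We then pass to the instance $(\lambda,\rho y,\rho\X)$. Its objective at $\rho x$ is $\rho^2$ times the objective of $(\lambda',y,\X)$ at $x$. Hence optimal solutions and $\eps$-solutions of the two instances correspond. Its bounds are the numbers $\rho u_i$.

If $\rho_2\le\theta$, fix a rational $\rho\in(\rho_1,\rho_2)$, so that $\mu>0$. Then fix a positive rational $\eta\le\min\{1/4,4\mu\}$ with $\rho(1\pm2\eta)\in[\rho_1,\rho_2]$. This gives $\mu\ge\delta/4$ and $\rho\X\in\mathcal{H}(\rho_1,\rho_2)$.

If $\rho_2>\theta$, fix a positive rational $\eta\le1/4$ with $\rho_1\le\theta(1-2\eta)/(1+\eta)$ and $\theta(1+2\eta)\le\rho_2$. By bisection, find a rational $\rho$ with $O(\log 2T)$ bits such that $\delta/4\le\mu\le\delta/2$. Then
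\[
1<\theta/\rho=\sqrt{1+2\mu}\le1+\delta/2\le1+\eta,
\]
so $\rho\X\in\mathcal{H}(\rho_1,\rho_2)$. For $i<n$, \eqref{eq:u} gives $u_i(u_i-1)\ge3\delta/4$. As $u_i\le3/2$, it follows that $u_i\ge1+\delta/2$ and $\rho u_i\ge\theta$. Only the last coordinate therefore has a bound below $\theta$.

In both cases, $\eta$ is a constant, $\lambda'$ is bounded by a constant, and the instance is built in time polynomial in $n$ and $\log T$. Item (i) now follows from Lemma \ref{lem:gap} and Proposition \ref{prop:ss}. For Item (ii), take $\eps:=g/(3\lambda')$, so that $1/\eps=O(nT^2)$. If the \textsc{Subset Sum} instance has a solution, every $\eps$-solution $x$ of $(\lambda',y,\X)$ satisfies $G(x)\le\nu_0+2g/3$, and Lemma \ref{lem:gap} (ii) extracts a solution from it. An algorithm as in Item (ii) would thus decide \textsc{Subset Sum} in time $T^{1-2\gamma}$ times a polynomial in $n$ and $\log T$. This contradicts Proposition \ref{prop:ss}.
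\end{proof}

\subsection{An approximation scheme with the optimal exponent}\label{sec5.2}
By Theorem \ref{thm:linear}, we may assume that $\Gamma>0$. By Theorem \ref{thm:free}, all coordinates of an optimal solution but one then lie in the sets $V_i$. We choose these coordinates one at a time, keep a short list of partial vectors, and optimize the remaining coordinate at the end.

Let $V:=V_1\times\dots\times V_n$. The \emph{level} of a nonzero $p\in V$ is the number $r\in\{2^k:k\in\mathbb{Z}\}$ with $r\le\|p\|_2<2r$. Let $\Lambda$ be the number of levels that occur in $V$, and let $\kappa$ be the ratio of the largest finite bound to the smallest bound. Finite bounds exist because $\Gamma>0$. For nonzero $p\in V$, the number $\|p\|_\infty$ is one of at most $2n$ finite bounds, and $\|p\|_\infty\le\|p\|_2\le\sqrt n\|p\|_\infty$. Hence
\begin{equation}\label{eq:levels}
\Lambda\le\min\left\{2+\log_2(\kappa\sqrt n),\ 2n(2+\log_2\sqrt n)\right\}.
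\end{equation}
Put $K:=\lceil\sqrt{n/\eps}\,\rceil$. With a level $r$ we associate a grid, and with each $p$ of level $r$ a quadratic function of $\omega\in\R$:
\[
\Omega_r:=\left\{\frac{kr}{K}:k\in\mathbb{Z},\ |k|\le\lceil2\sqrt nK\rceil\right\},\qquad
Q_p(\omega):=\lambda\frac{(\|p\|_1+\omega)^2}{\|p\|_2^2-r^2/2}+\frac12\|p-y\|_2^2 .
\]
For a list $\mathcal{L}\subseteq V$, the sublist $\operatorname{prune}(\mathcal{L})$ is formed as follows. For each level $r$ that occurs in $\mathcal{L}$ and each $\omega\in\Omega_r$, we keep one vector that minimizes $Q_p(\omega)$ among the $p\in\mathcal{L}$ of level $r$. We also keep the zero vector if it belongs to $\mathcal{L}$.

The next lemma is the key step. It shows that pruning loses little, whatever values the other coordinates take.

\begin{lemma}\label{lem:prune}
Suppose that the support of $h\in\R^n$ is disjoint from the support of every vector in $\mathcal{L}$. Then for every $p\in\mathcal{L}$ there is $p'\in\operatorname{prune}(\mathcal{L})$ with
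\[
G(p'+h)\le G(p+h)+\lambda/K^2 .
\]
\end{lemma}
\begin{proof}
If $p=0$, take $p'=0$. Otherwise, let $r$ be the level of $p$. Define $t_h:=\|h\|_2^2+r^2/2$ and
\[
P(\omega):=\lambda\frac{(\|h\|_1-\omega)^2}{t_h}+\frac12\|h\|_2^2-\langle h,y\rangle .
\]
For any $a\in\mathcal{L}$ of level $r$, put
\[
t_a:=\|a\|_2^2-\frac{r^2}{2},\qquad c_a:=\frac{\|a+h\|_1}{\|a+h\|_2^2},\qquad\omega_a:=c_at_a-\|a\|_1 .
\]
Then $t_a,t_h\ge r^2/2$. Since the supports are disjoint, $t_a+t_h=\|a+h\|_2^2$ and $\|a\|_1+\|h\|_1=\|a+h\|_1$. It follows that $\|a\|_1+\omega_a=c_at_a$ and $\|h\|_1-\omega_a=c_at_h$. So the quadratic $Q_a+P$ has derivative zero at $\omega_a$, and its value there is $\lambda c_a^2(t_a+t_h)+\frac12\|a+h-y\|_2^2=G(a+h)$. Consequently,
\begin{equation}\label{eq:split}
Q_a(\omega)+P(\omega)=G(a+h)+\lambda\left(\frac1{t_a}+\frac1{t_h}\right)(\omega-\omega_a)^2\qquad\text{for all }\omega\in\R.
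\end{equation}

Now take $a=p$. We have $c_p\le\sqrt n/\|p+h\|_2\le\sqrt n/\|p\|_2$. Thus both $c_pt_p$ and $\|p\|_1$ lie in $[0,\sqrt n\|p\|_2]$, and $|\omega_p|\le2\sqrt nr$. Choose $\omega\in\Omega_r$ with $|\omega-\omega_p|\le r/(2K)$, and let $p'$ be the vector kept for $r$ and $\omega$. Applying \eqref{eq:split} to $p'$ and to $p$, we obtain
\[
G(p'+h)\le Q_{p'}(\omega)+P(\omega)\le Q_p(\omega)+P(\omega)\le G(p+h)+\lambda\cdot\frac4{r^2}\cdot\frac{r^2}{4K^2}.\qedhere
\]
\end{proof}

To \emph{extend} a list $\mathcal{L}$ by an index $i$ means to replace it by $\operatorname{prune}(\{p+ze_i:p\in\mathcal{L},\ z\in V_i\})$. The free coordinate is not known in advance, so Algorithm \ref{al:2} tries all $n$ choices. A recursion lets these choices share their work.

\begin{algorithm}[H]
\caption{An approximation scheme for problem \eqref{eq:prox}}\label{al:2}
\begin{algorithmic}
\State \textbf{Step 0.} Input: $\lambda$, $y$, $\X$, $\eps$. If $\Gamma\le0$, return the output of Algorithm \ref{al:1}.
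\State \textbf{Step 1.} Call $\textsc{Search}([n],\{0\})$, where $\textsc{Search}(J,\mathcal{L})$ does the following.
\State \hspace{3.7em} If $J=\{j\}$, then for each $p\in\mathcal{L}$ record a minimizer of $G$ on $(p+\R e_j)\cap\X$.
\State \hspace{3.7em} Else, split $J$ into $J'$ and $J''$, whose sizes differ by at most one;
\State \hspace{5.7em} extend a copy of $\mathcal{L}$ by each $i\in J''$ in turn, obtaining $\mathcal{L}'$;
\State \hspace{5.7em} extend a copy of $\mathcal{L}$ by each $i\in J'$ in turn, obtaining $\mathcal{L}''$;
\State \hspace{5.7em} call $\textsc{Search}(J',\mathcal{L}')$ and $\textsc{Search}(J'',\mathcal{L}'')$.
\State \textbf{Step 2.} Return a recorded point with the least value of $G$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fptas}
For every hyperrectangle $\X\ni0$, every $\lambda>0$, $y\in\R^n$ and $\eps\in(0,1]$, Algorithm \ref{al:2} returns an $\eps$-solution $x$ of \eqref{eq:prox}, which also satisfies $G(x)\le(1+\eps)\nu^\star$. It uses $O(n)$ operations if $\Gamma\le0$, and otherwise
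\[
O\left(\Lambda n^2\eps^{-1/2}\log^2(n/\eps)\right)
\]
operations, where $\Lambda$ satisfies \eqref{eq:levels}.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:linear}, we may assume that $\Gamma>0$. We first bound the error. Let $x^\star$ be optimal. By Theorem \ref{thm:free}, there is an index $j$ such that $x_i^\star\in V_i$ for all $i\neq j$. Along the branch of the recursion that ends with $J=\{j\}$, the list is extended exactly once by each $i\neq j$. After it has been extended by the indices of a set $S$, its vectors vanish outside $S$. We claim that it then contains a vector $p$ with
\[
G\big(p+x^\star_{[n]\setminus S}\big)\le\nu^\star+|S|\lambda/K^2 .
\]
For $S=\emptyset$, this holds with $p=0$. If it holds for $S$ and $i$ is the next index, then $p+x_i^\star e_i$ belongs to the list that is about to be pruned. Lemma \ref{lem:prune} with $h=x^\star_{[n]\setminus(S\cup\{i\})}$ gives the claim for $S\cup\{i\}$. At the end of the branch, the list thus contains $p$ with $G(p+x_j^\star e_j)\le\nu^\star+\eps\lambda$. Hence the output is an $\eps$-solution. If $x^\star\ne0$, then $\nu^\star\ge\lambda$, and the relative bound follows. If $x^\star=0$, the output is optimal, because every list contains the zero vector.

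We next count the operations. A vector $p$ is stored as the three numbers $\|p\|_1$, $\|p\|_2^2$ and $\|p-y\|_2^2$, together with its newest entry and a pointer to its predecessor. Every pruned list has at most
\[
N:=1+\Lambda\left(2\lceil2\sqrt nK\rceil+1\right)=O(\Lambda n\eps^{-1/2})
\]
members, and $\log N=O(\log(n/\eps))$ by \eqref{eq:levels}. An extension creates at most $3N$ vectors. We sort them by level, compute the pointwise minimum of the functions $Q_p$ for each level $r$, and merge its pieces with the grid $\Omega_r$. This takes $O(N\log N)$ operations. The recursion performs at most $n\lceil\log_2n\rceil$ extensions.

Finally, there are at most $nN$ one-dimensional problems, and each takes $O(1)$ operations. Indeed, if $p=0$, it suffices to compare the origin with the projection of $y_je_j$ onto $\X$. If $p\neq0$, the function $z\mapsto G(p+ze_j)$ is continuous and coercive. A minimizer either lies in $V_j$ or has the form $z=\pm\xi$, where $\xi>0$ solves the monic quintic equation
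\[
2\lambda(\|p\|_1+\xi)(\|p\|_2^2-\|p\|_1\xi)+(\xi\mp y_j)(\|p\|_2^2+\xi^2)^2=0 .
\]
The total cost is $O(nN\log n\log N)$, as claimed.
\end{proof}

Combining Corollary \ref{cor:wide} with Theorems \ref{thm:cube}, \ref{thm:hard} and \ref{thm:fptas}, we obtain the classification announced in the introduction.

\begin{theorem}\label{thm:main}
Fix a rational $\lambda>0$ and $0<\rho_1\le\rho_2\le+\infty$, and consider \eqref{eq:prox} on the class $\mathcal{H}(\rho_1,\rho_2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \eqref{eq:threshold} holds, an optimal solution can be found in $O(n)$ operations.
\item If \eqref{eq:threshold} fails, the problem is NP-hard. An $\eps$-solution can be found in $O(n^3\eps^{-1/2}\log^3(n/\eps))$ operations. Under SETH, no algorithm with polynomial dependence on the input length has a smaller exponent of $1/\eps$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec6}
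We close with two examples, one on each side of the threshold.

\subsection{A solution that cannot be written in radicals}
On $\R^n$, square roots suffice to express the operator. The next result shows that the quintic \eqref{eq:quintic} cannot be replaced by radicals, even when $\X$ is a square.

\begin{proposition}
Let $\lambda=1/2$, $\X=[-7,7]^2$ and $y=(7,3)$. Then \eqref{eq:prox} has a unique solution $(7,z_\star)$, and $z_\star$ is not expressible in radicals over $\mathbb{Q}$.
\end{proposition}
\begin{proof}
Here $\theta=1$ and $\psi(1)=\Gamma<0$. By Theorem \ref{thm:linear} and its proof, the unique solution is $x(c)$ for some $c\in[0,1)$ with $\psi(c)=0$. By \eqref{eq:xc}, both of its entries are positive. Hence $c=\|x(c)\|_1/\|x(c)\|_2^2\ge1/7$. This gives $(7-c)/(1-c^2)\ge7$, so the first entry is $7$. If the second entry were also $7$, we would have $c=1/7$ and $(3-c)/(1-c^2)<7$, contradicting \eqref{eq:xc}. Thus $0<z_\star<7$, and the derivative of $G(7,\cdot)$ vanishes at $z_\star$. That is, $z_\star$ is a root of
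\[
f(z):=(z-3)(49+z^2)^2+7(49-z^2).
\]

Modulo $3$, we have $f\equiv z(1+z^2)^2+1-z^2$, which has no root. The monic irreducible quadratics over $\mathbb{F}_3$ are $z^2+1$ and the two factors of $z^4+1$. The remainder of $f$ modulo $z^2+1$ is $2$. Its remainder modulo $z^4+1$ is $2z^3-z^2+1$, which has no root and hence no quadratic factor. So $f$ is irreducible over $\mathbb{F}_3$, and therefore over $\mathbb{Q}$. Modulo $5$, we have $f\equiv z(z+2)(z^3+3z+3)$, and the cubic has no root. By Dedekind's theorem, the Galois group of $f$ contains a $5$-cycle and a $3$-cycle. It therefore contains $A_5$ and is not solvable.
\end{proof}

\subsection{A solution with the wrong sign}
All solutions computed in section \ref{sec4} satisfy $x_iy_i\ge0$. This can fail when \eqref{eq:threshold} fails. Let
\[
\lambda=18,\qquad\X=[0,1]^4\times[-6,0],\qquad y=(20,20,20,20,1).
\]
By Theorem \ref{thm:cube}, a best feasible point with $x_5=0$ is $x'=(1,1,1,1,0)$, for which $R(x')=4$. The point $x''=(1,1,1,1,-6)$ has $R(x'')=5/2$, and
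\[
G(x'')-G(x')=18\left(\frac52-4\right)+\frac{49-1}{2}=-3.
\]
Hence every optimal solution has $x_5<0<y_5$. No sign preserving thresholding rule can therefore describe the operator on all hyperrectangles. This is why Algorithm \ref{al:2} considers both endpoints of every coordinate.

\end{document}
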